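# PHASELESS SUPER-RESOLUTION WITH FEWER THAN THREE BAND-LIMITED MASKS IS NP-HARD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Three particular band-limited masks are known to allow efficient reconstruction of every $k$-sparse signal with a non-vanishing spectrum from $O(k)$ low-frequency Fourier magnitudes.

In this work, we show that the number three cannot be lowered unless P = NP. For *every* fixed choice of at most two band-limited masks, it is NP-hard to find a complex $k$-sparse signal that fits the measurements to inverse-polynomial accuracy. This holds for any polynomial number $K\ge 4k$ of frequencies, and for well-separated signals with non-vanishing spectra. In particular, unmasked sparse Fourier phase retrieval is strongly NP-hard. With exponentially fine accuracy, the result extends to masks of bandwidth up to $k^{1-\epsilon}$.

The difficulty is not caused by ambiguity. Under randomized reductions, it persists when the solution is unique: up to phase and translation in the unmasked case, and once $O(L)$ phases are supplied for masks of bandwidth $L$.

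***Index Terms***— Phaseless super-resolution, masks, sparse phase retrieval, NP-hardness.

## 1. INTRODUCTION

An optical detector records neither the phase nor the high frequencies of a diffracted wave. Recovering a sparse object from what remains is called *phaseless super-resolution*. Jaganathan, Saunderson, Fazel, Eldar and Hassibi [1] introduced a framework for this problem based on band-limited masks. They showed that three specific masks reduce it to ordinary super-resolution whenever the low-frequency spectrum has no zeros, and they asked how other sets of masks perform.

Each mask costs an exposure, so the first thing to know is whether fewer would do. Counting parameters suggests that they might. A signal with $k$ spikes has $3k$ real parameters, so even one mask gives an overdetermined system when $K\ge4k$.

In this work, we show that the obstacle is computational. We prove the following worst-case results for complex signals and $K\ge 4k$ frequencies.

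- With any one or two fixed band-limited masks, fitting the data to accuracy $k^{-O(1)}$ is NP-hard. The hard signals satisfy the separation and non-vanishing conditions of [1], so the three masks of [1] recover them efficiently.
- With accuracy $2^{-\mathrm{poly}(k)}$, the same is true for efficiently generated masks of bandwidth at most $k^{1-\epsilon}$.
- Without the non-vanishing condition, these statements hold for *any* number of such masks.
- Unless NP = RP, they also hold for instances with a unique and stable solution. Without masks, uniqueness is up to phase and translation. With masks of bandwidth $L$, we supply $10L$ phases to remove the symmetries.

*Existing work:* Mask-based reconstruction was developed further in [2, 3]. Without masks, signals with distinct pairwise differences and generic amplitudes, supported on half of the circle, can be recovered from $O(k^2)$ magnitudes [4, 5]. Experiments suggest that periodic sparse phase retrieval can take exponential time [6].

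NP-hardness is known for several related problems: phase retrieval with a prescribed first sample [7], real phase retrieval from very few measurements [8], phaseless polynomial interpolation [9], and binary phase-mask design [10]. In none of these is sparsity the prior. Hardness results for sparse recovery, such as [11], encode the instance in the measurement matrix. Here the matrix is a prescribed Fourier matrix, and the problem with phases is easy. We are not aware of an earlier hardness proof for sparse Fourier phase retrieval, with or without masks.

Section 2 defines the problem. Section 3 gives the reduction, and Section 4 derives its consequences. Section 5 lists what remains open.

*Sources of ideas:* We use Prony's annihilating polynomial, exactly-one-of-three constraints [12], rigid planar polygons in the spirit of [13], line sums as in discrete tomography [14], and the isolation theorem of [15].

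## 2. PROBLEM SETUP

Let $\mathbf x=\sum_j c_j\delta_{t_j}$, with $c_j\in\mathbb C$ and $t_j\in\mathbb R/\mathbb Z$. Its *nodes* are $z_j=e^{-2\pi i t_j}$, and its *spectrum* is $y[m]=\sum_j c_jz_j^m$. The discrete model of [1] is the case $t_j\in\frac1N\mathbb Z$.

A *mask of bandwidth $L$* is a function $s(e^{2\pi it})$, where $s(T)$ is a non-zero polynomial of degree less than $L$ with Gaussian rational coefficients. We identify polynomials with their coefficient sequences, so the masked signal has spectrum $s*y$. For masks $s_0,\dots,s_{R-1}$ and a tolerance $\sigma\ge0$, the problem is

$$
\begin{aligned}
&\text{find} && \mathbf x \text{ with at most } k \text{ spikes}\\
&\text{subject to} && \big|\,|(s_r*y)[m]|^2-Z[m,r]\,\big|\le\sigma,\qquad 0\le m<K,\quad 0\le r<R.
\end{aligned}\tag{1}
$$

The unmasked problem has $R=1$ and $s_0=1$. An algorithm may read $\mathbf Z$ to as many bits as it wishes.

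A signal with $k$ spikes is *$G$-regular* if its minimum cyclic separation is at least $0.9/k$, and all the numbers $|c_j|$ and $|y[m]|$, $m\in\mathbb Z$, lie in $[1/G,G]$. For $K\ge4k$, such a signal satisfies both conditions that [1, Theorem 3.1] places on the signal.

We write $\mu_n$ for the group of $n$th roots of unity. Unmarked norms are maximum norms. The letter $C$ denotes absolute constants, which may change from line to line.

## 3. METHODOLOGY

We first encode a Boolean circuit in the Fourier phases of a signal with a prescribed support. We then show that magnitudes and sparsity can force this support. Finally, we hide the encoding from two arbitrary masks while keeping the spectrum away from zero.

### 3.1. Encoding a circuit

Let $q\ge101$ be odd, let $p=2q+1$, and let $P\ge 1$ be a block length. Set

$$
n=2pqP,\qquad S=\{z\in\mu_n:\ z^{Pp}\ne-1,\ z^{Pq}\ne1\}.
$$

The two excluded sets are disjoint, so $k:=|S|=n-P(p+q)\ge0.9n$. Throughout, $\Gamma\ge n$ is a size parameter, which is fixed in Section 3.2.

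Identify $j\bmod 2pq$ with the triple $(j\bmod p,\ j\bmod q,\ j\bmod 2)$. We call the first coordinate the *row* and the second the *column*. Let $V$ be the space of $2pq$-periodic sequences $v$ such that

$$
\sum_{j\in\text{column}}v[j]=0,\qquad \sum_{j\in\text{row}}(-1)^jv[j]=0 \tag{2}
$$

for every column and every row. Equivalently, $v$ has no nodes in $\mu_q\cup(-\mu_p)$. Hence $V$ is shift-invariant. Moreover, an $n$-periodic sequence $y$ has all its nodes in $S$ if and only if each subsequence $j\mapsto y[Pj+l]$ lies in $V$.

One element of $V$ is the periodized coefficient sequence of

$$
B(T)=(1+T^p)(1-T^q).
$$

It equals $1$ at $(0,0,0)$ and $(0,1,1)$, equals $-1$ at $(q,0,1)$ and $(q,1,0)$, and vanishes elsewhere.

Call a real $2pq$-periodic sequence $w$ *admissible* if $1/2\le|w[j]|\le\Gamma^C$ and each column has sum zero and exactly one negative entry. Define a $p\times q$ matrix and, for $u\in\mathbb C^q$, a sequence by

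$$
M(w)[\alpha,b]=w[\alpha,b,0]-w[\alpha,b,1],\qquad (w\circ u)[j]=w[j]\,u_{j\bmod q}.
$$

By (2), $w\circ u\in V$ if and only if $M(w)u=0$.

**Lemma 3.1.** *Let $w$ be admissible, let $v\in V$, and suppose $\big\||v|-|w|\big\|\le\delta\le1/4$. Then there is a vector $u$ with unimodular entries such that*

$$
\|v-w\circ u\|+\|M(w)u\|\le\Gamma^C\sqrt\delta .
$$

*Proof.* Let $j_0$ be the index of the negative entry in column $b$, and put $u_b=-v[j_0]/|v[j_0]|$. Summing over the other indices of the column gives

$$
\sum_j\big(|v[j]|-\operatorname{Re}(\bar u_bv[j])\big)=\sum_j|v[j]|-|v[j_0]|\le2p\delta .
$$

Each term on the left is non-negative, and

$$
\big|v[j]-u_b|v[j]|\big|^2=2|v[j]|\big(|v[j]|-\operatorname{Re}(\bar u_bv[j])\big).
$$

This bounds $v-w\circ u$. The entries of $M(w)u$ are the signed row sums of $w\circ u-v$. □

**Lemma 3.2.** *Given a Boolean circuit $\Phi$, one can construct in polynomial time an admissible $w$, with $q=O(|\Phi|)$ depending only on the size $|\Phi|$. For $0\le\Lambda\le\Gamma^C$, the sequence $w+\Lambda B$ is admissible, and $M=M(w+\Lambda B)$ has the following properties.*

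*(a) The sign vectors $\varepsilon$ with $\varepsilon_0=1$ and $M\varepsilon=0$ correspond bijectively to the satisfying assignments of $\Phi$. They all have $\varepsilon_1=1$.*

*(b) If $u$ has unimodular entries and $\|Mu\|\le\delta\le\Gamma^{-C}$, then $\Phi$ is satisfiable. If, in addition, the vector $\varepsilon$ in (a) is unique, then $\|u-u_0\varepsilon\|\le Cq\delta^{1/3}$.*

*Proof.* Write $\Phi$ using AND gates and negations. Represent truth values by signs, with a variable $\xi_0$ standing for "true". For a gate with input literals $\xi_a,\xi_b$ and output $\xi_c$, introduce three new variables and the equations

$$
\xi_c+\xi'-\xi_a+\xi_0=0,\qquad \xi_c+\xi''-\xi_b+\xi_0=0,\qquad \xi'+\xi''+\xi'''+\xi_0=0 .
$$

Each equation says that exactly one of its first three terms is true. For each of the four inputs there is a unique solution, and it has $\xi_c=\xi_a\wedge\xi_b$. Add one equation setting the output literal equal to $\xi_0$.

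Let the variables be $\xi_0,\dots,\xi_\nu$. Take $q\ge2\nu+3$ and at least the number of equations. Column $b$ represents $\xi_{\lfloor b/2\rfloor}$ for $b\le2\nu+1$, and represents $\xi_0$ otherwise. Add fewer than $q$ equations $u_b-u_{b'}=0$ to identify columns representing the same variable.

Place all the equations in distinct rows of a matrix $M_0$, avoiding rows $0$ and $q$. Unused rows are zero. For $\alpha\ne q$, put

$$
w[\alpha,b,0]=1+\max(M_0[\alpha,b],0),\qquad w[\alpha,b,1]=1+\max(-M_0[\alpha,b],0).
$$

Let $H_b$ be the sum of these entries in column $b$, and let $H=2+\max_bH_b$. With $\chi=(2,-1,\,1,-1,\dots,1,-1,\,-1)\in\mathbb Z^q$, put

$$
w[q,b,0]=\tfrac12(-H_b+H\chi_b),\qquad w[q,b,1]=\tfrac12(-H_b-H\chi_b).
$$

Then $w$ is admissible. The four non-zero entries of $B$ have the same signs as $w$, so $w+\Lambda B$ is admissible too.

The matrix $M$ agrees with $M_0$ outside rows $0$ and $q$. These two rows give the forms $\Lambda(u_0-u_1)$ and $H\sum_b\chi_bu_b+\Lambda(u_0-u_1)$. Both vanish when columns representing the same variable agree. This proves (a).

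For (b), note that each equation of $M_0$ is a sum of two or four unimodular terms. If $v_1,\dots,v_4$ are unimodular with sum $\Sigma$, then

$$
(v_1+v_2)(v_1+v_3)(v_1+v_4)=v_1^2\Sigma+v_1v_2v_3v_4\bar\Sigma .
$$

Thus the terms of every equation split into pairs whose sums have modulus at most $3\delta^{1/3}$.

Take a line through the origin at distance more than $3\delta^{1/3}$ from every $u_b$. Round $u_b$ to $1$ if it lies on the same side as $u_0$, and to $-1$ otherwise. The members of each pair receive opposite signs, so every equation holds exactly. Any sector of angle $\tau\le\pi/2$ contains a line at distance at least $\tau/(4q+4)$ from every $u_b$. Hence $\Phi$ is satisfiable.

Suppose some $u_b$ makes an angle greater than $Cq\delta^{1/3}$ with the line $\mathbb Ru_0$. Then there are suitable lines that round $u_b$ in both ways, so there are two solutions. This proves the last assertion. □

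We also need sequences that carry no choice. Call $a\in V$ *rigid* if every $v\in V$ with $\big\||v|-|a|\big\|\le\delta\le1/4$ is within $\Gamma^C\sqrt\delta$ of a unimodular multiple of $a$.

Let $a$ be the sequence given by the construction above when the only equations are $u_b-u_0=0$ for all $b\neq 0$. By Lemma 3.1, $a$ and $a+\Lambda B$ are rigid. For a sufficiently small $\lambda=\Gamma^{-C}$, so is

$$
a'[j]=a[j]+\lambda a[j-1].
$$

Indeed, $a'$ is admissible and lies in $V$, so $M(a')\mathbf 1=0$. For $u'=u-u_0\mathbf1$ we then have

$$
\|u'\|\le\|M(a)u'\|\le\|M(a')u\|+\tfrac12\|u'\|,
$$

and Lemma 3.1 applies again.

### 3.2. Forcing the support

We make two normalizations. First, dividing $s_r$ by a power of $T$ only shifts its measurements by fewer than $L$ places. We may therefore assume $s_r(0)\ne0$.

Second, $\mu_{Ln}$ is a union of $L$ cosets of $\mu_n$, while $s_0$ has fewer than $L$ roots. One coset therefore stays at angular distance at least $\pi/(Ln)$ from all of them. After translating the signal and the masks together, we may assume that this coset is $\mu_n$. This multiplies the mask coefficients by unimodular factors, which affects none of the bounds below.

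Let $h$ be the greatest common divisor of the masks, with $h(0)=1$, and write $s_r=hf_r$. There are polynomials $\psi_r$ of degree less than $L$ with $\sum_r\psi_rf_r=1$.

Choose $\Gamma\ge n+R$ so that each of the following numbers is zero or has modulus in $[1/\Gamma,\Gamma]$:

- the values of $s_0$ and $h$ on $\mu_n$, which are non-zero;
- the coefficients of $s_r,h,f_r,\psi_r$;
- the number $(1+\|f_0\|_1/|f_0[\deg f_0]|)^{2L}$;
- in Case B of Section 3.3, the powers $\zeta^l$ with $|l|\le5L$, and the coefficients of $\beta$, $f_0\beta$ and $s_0/(1-\zeta T)$.

For fixed masks we can take $\Gamma=n^{O(1)}$. In general, these are algebraic numbers of polynomially bounded degree and logarithmic height. Hence $\log\Gamma$ can be taken polynomial in $n$ and the bit length of the masks.

From now on $P=5L$, except that $P=L=1$ is also allowed in the unmasked case. Put $J=Pp$, $J'=Pq$ and $E=J+J'=n-k$. Let $B_P$ be the $n$-periodic coefficient sequence of $B(T^P)$. Its non-zero entries lie at the *peaks* $m\equiv0,J',J,E\pmod n$.

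**Lemma 3.3.** *For every $C_0$, the following holds for all sufficiently large $C_1$, with $C$ depending only on $C_0$ and $C_1$. Let $y$ be $n$-periodic, with*

$$
\|h*y-\Lambda'B_P\|\le\Gamma^{C_0},\qquad \Gamma^{C_1}\le\Lambda'\le2\Gamma^{C_1}.
$$

*Let $\tilde{\mathbf x}$ solve (1) for the measurements of $y$, with $K\ge4k$ and $\sigma\le1$. Then $\tilde{\mathbf x}$ has exactly $k$ nodes. For some unimodular $\omega$, they lie within $\Gamma^C\sqrt\sigma$ of distinct points of $\omega S$. The amplitudes of $h*\tilde y$ are at most $\Gamma^C$.*

*Proof.* Move the index origin by one period, so that the measurements cover $-n\le m\le2.5n$. Put $Y=(h*\tilde y)/\Lambda'$ and $\eta=\Gamma^{C_0}/\Lambda'$. We write $\doteq$ for equality up to $\Gamma^C\eta$, coefficientwise for polynomials. The constants in Steps 1–4 do not depend on $C_1$, so these errors are as small as we need.

*Step 1: removing the masks.* Call $m$ *quiet* for mask $r$ if it lies in no interval $[m_0,m_0+\deg f_r]$ with $m_0$ a peak. We use the following fact.

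(∗) Suppose that a sequence $W$ satisfies $|(f_r*W)[m]|\le\delta$ for every $r$ and every quiet $m$ in an interval. Then $|W[m]|\le\Gamma^C\delta$ at every non-peak $m$ in the interval at distance at least $3L$ from its ends.

The identity $W=\sum_r\psi_r*f_r*W$ proves this outside the intervals $[m_0,m_0+2L)$. For $m_0<m<m_0+2L$, the index $m+\deg f_0$ is quiet for mask $0$. We solve for $W[m]$ from $(f_0*W)[m+\deg f_0]$, in decreasing order of $m$. This takes fewer than $2L$ steps and proves (∗).

At quiet indices, the measurements give $(f_r*Y)[m]\doteq0$. Hence $Y[m]\doteq0$ at the non-peaks of $[-k,n)$. The measurement of mask $0$ at a peak then gives $|Y[m_0]|\doteq1$. Rescale so that $Y[0]=1$.

*Step 2: the nodes are near a lattice.* Let $z_1,\dots,z_k$ be the nodes of $Y$. If there are fewer than $k$, add unimodular nodes with amplitude zero. Define

$$
A(T)=\prod_{j=1}^k(1-z_jT),\qquad g(T)=1+Y[J']T^{J'}+Y[J]T^J+Y[E]T^E .
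$$

We have $A*Y=0$. For $1\le m<n$, the only peaks that can occur in $(A*Y)[m]$ are $0,J',J,E$. Therefore

$$
|(Ag)[m]|\le\Gamma^C\eta\,\|A\|_1\qquad(1\le m<n). \tag{3}
$$

The other two coefficients satisfy $(Ag)[0]=1$ and $|(Ag)[n]|\doteq1$.

Let $A_*$ be the maximum of $|A|$ on the unit circle, attained at $e^{i\vartheta}$. Bernstein's inequality gives $|A|\ge A_*/2$ at the four points $e^{i(\vartheta+l/(6n))}$, $0\le l\le3$. Inverting a $4\times4$ Vandermonde matrix shows that $|g|\ge1/(Cn^3)$ at one of them. By (3),

$$
A_*/(Cn^3)\le3+\Gamma^C\eta A_* .
$$

Thus $A_*\le Cn^3$, and (3) becomes

$$
A(T)g(T)\doteq1-(\omega T)^n\qquad\text{for some }|\omega|=1. \tag{4}
$$

By Rouché's theorem, the reciprocal roots of $Ag$ are within $\Gamma^C\eta$ of the $n$ points of $\omega\mu_n$, with one near each point.

*Step 3: identifying the missing points.* Move the reciprocal roots of $g$ to their nearest points of $\omega\mu_n$, keeping the constant term $1$. Call the result $g^\flat$. On $|T|=1+1/n$, comparing linear factors gives $g^\flat/g\doteq1$, and $|g|\le C$. Cauchy's estimates give $g^\flat\doteq g$.

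The roots of $g^\flat$ are unimodular, so $g^\flat[E]\,\overline{g^\flat[J]}=g^\flat[J']$. It follows that

$$
g(T)\doteq(1+\rho T^J)(1+\rho'T^{J'}),\qquad|\rho|=|\rho'|=1 .
$$

Insert this in (4) and apply Rouché's theorem again. The points of $\omega\mu_n$ that are not near a node form a coset of $\mu_J$ and a disjoint coset of $\mu_{J'}$.

Dividing by $\omega$ and taking $P$th powers gives disjoint cosets of $\mu_p$ and $\mu_q$ in $\mu_2\times\mu_p\times\mu_q$. Their $\mu_2$ components must differ, so a common rotation takes them to $-\mu_p$ and $\mu_q$. Hence we can multiply $\omega$ by an element of $\mu_n$ so that the nodes are near $\omega S$.

Adjust $\omega$ by at most $\Gamma^C\eta$ so that $z_1\in\omega S$ exactly. Replacing $Y[m]$ by $\omega^{-m}Y[m]$, and $f_r(T)$ by $f_r(T/\omega)$, we may take $\omega=1$. Then $Y\doteq B_P$ on $[0,n)$.

The Vandermonde matrix of the nodes on $[0,n)$ is close to a matrix with orthogonal columns. Hence the amplitude $c_j$ of $Y$ at the node near $z\in S$ satisfies $c_j\doteq B(z^{-P})/n$. In particular,

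$$
1/(2n^3)\le|c_j|\le1, \tag{5}
$$

so no node was added in Step 2.

*Step 4: removing the error $\eta$.* Put $\theta=\max_j|z_j^n-1|$ and $W[m]=Y[m+n]-Y[m]$. Fix $r$ and a quiet $m\in[0,1.5n]$. Let $X_-,X_0,X_+$ be the values of $f_r*Y$ at $m-n,m,m+n$. Then

$$
\begin{aligned}
|X_+-X_0|^2+|X_--X_0|^2={}&|X_+|^2+|X_-|^2-2|X_0|^2\\
&-2\operatorname{Re}\big(\bar X_0(X_++X_--2X_0)\big).
\end{aligned}
$$

The data are periodic, so the first three terms on the right total at most $C\sigma$. Also $|X_0|\le\Gamma^C\eta$ and $|X_++X_--2X_0|\le\Gamma^C\theta^2$. By (∗),

$$
|W[m]|\le\Gamma^C(\sqrt\sigma+\sqrt\eta\,\theta)\qquad(E<m<n). \tag{6}
$$

For $j\ne1$, let $Q_j=A/((1-z_1T)(1-z_jT))$. It has degree $k-2$ and coefficients at most $\Gamma^C$. Differentiating (4) at $1/z_j$ shows that $|Q_j(1/z_j)|\ge1$. Since $z_1^n=1$,

$$
(Q_j*W)[n-1]=c_j\,(z_j^n-1)\,z_j^{n-1}\,Q_j(1/z_j).
$$

The left side involves only the $k-1$ indices in (6). Using (5), we obtain $\theta\le\Gamma^C(\sqrt\sigma+\sqrt\eta\,\theta)$. For large $C_1$ this gives $\theta\le\Gamma^C\sqrt\sigma$, which proves the lemma. □

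### 3.3. The reduction for two arbitrary masks

**Theorem 3.1.** *There is a polynomial-time reduction with the following properties. Its input is a circuit $\Phi$ and one or two masks of bandwidth $L$. Its output is a pair of integers $k,G$ and an array $\mathbf Z$ of period $n=O(k)$, computable to any number of bits in polynomial time.*

*The sparsity $k=O(L|\Phi|^2)$ depends only on $L$ and $|\Phi|$. The number $\log G$ is polynomially bounded, and $G=k^{O(1)}$ for fixed masks. For every $K\ge4k$ and $0\le\sigma\le1/G$:*

*(i) Each satisfying assignment gives a $G$-regular signal $\mathbf x$ with $k$ spikes whose measurements are exactly $\mathbf Z$. Its support is a known subset of $\frac1{Ln}\mathbb Z$. The assignment can be read from any $1/G$-approximation of $y[0],\dots,y[K-1]$.*

*(ii) If $\Phi$ is unsatisfiable, then (1) has no solution, on or off the grid.*

*(iii) The reduction also outputs the complex values of $10L$ consecutive masked Fourier coefficients, which are common to all the signals in (i). Suppose that $\Phi$ has exactly one satisfying assignment. Then every solution of (1) that matches these values within $\sigma$ has locations and amplitudes within $G\sigma^{1/12}$ of those of $\mathbf x$.*

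*In the unmasked case, there is a version in which no complex values are supplied and (iii) holds up to a global phase and a translation.*

*Proof.* Take $w$ from Lemma 3.2. For every sign vector $\varepsilon$ with $\varepsilon_0=\varepsilon_1=1$, we construct an $n$-periodic spectrum $y_\varepsilon$ whose measurements do not depend on $\varepsilon$. The reduction computes $\mathbf Z$ from $\varepsilon=\mathbf 1$. Below, $\Lambda=\Gamma^{C_1}$ is chosen as in Lemma 3.3.

*Case A: all the normalized masks are constant.* Put

$$
y_\varepsilon[Pj]=((w+\Lambda B)\circ\varepsilon)[j],\qquad y_\varepsilon[Pj+l]=a[j]\quad(0<l<P).
$$

The magnitudes are at least $1/2$ and do not depend on $\varepsilon$.

*Case B: one mask, say $s_0$, is not constant.* If there is only one mask, set $s_1=s_0$. Let $1/\zeta$ be a root of $s_0$. The geometric sequence $\zeta^l$ has no zeros, yet it is invisible to mask $0$. We use it to build a background:

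$$
y_{\rm bg}[Pj+l]=
\begin{cases}
a[j]\,\zeta^l, & 0\le l<3L,\\
-\lambda\, a[j]\,\zeta^{l-P}, & 3L\le l<4L,\\
a[j+1]\,\zeta^{l-P}, & 4L\le l<5L.
\end{cases}
$$

Next we construct a pulse whose sign mask $1$ cannot detect against this background. Let $F(T)=f_1(T/\zeta)$, and let $\bar F$ have the conjugate coefficients. Put $\varphi=\zeta^Ls_1(1/\zeta)$ if this number is non-zero, and $\varphi=1$ otherwise. Define

$$
\beta(T)=i\varphi\,\bar F(\zeta T).
$$

Since $F\bar F$ has real coefficients,

$$
(f_1\beta)[l]\in i\varphi\zeta^l\,\mathbb R\qquad\text{for all }l. \tag{7}
$$

Define two sequences, which vanish at all offsets not listed:

$$
Y_{\rm pk}[Pj]=(a+\Lambda B)[j],\qquad Y_\varepsilon[Pj+L+l]=(w\circ\varepsilon)[j]\,\beta[l]\quad(0\le l<L).
$$

Convolution with $h$ is invertible on $n$-periodic sequences, and its inverse has norm at most $n\Gamma$. Set

$$
y_\varepsilon=y_{\rm bg}+h^{-1}*(\kappa Y_{\rm pk}+\gamma Y_\varepsilon). \tag{8}
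$$

We choose $\kappa$ and $\gamma$ so that $y_\varepsilon$ has no zeros. Write $U=h^{-1}*Y_{\rm pk}$. For a given $m$, the inequality

$$
|y_{\rm bg}[m]+\kappa U[m]|<|y_{\rm bg}[m]|/(8n)
$$

holds for at most one of the $n+1$ values $\kappa=1,1+\frac1n,\dots,2$. Indeed, if it held for two values, eliminating $U[m]$ would put them within $1/(2n)$ of each other. So some $\kappa$ violates it for all $m$. Numerical evaluation finds a $\kappa$ for which the left side is always at least $|y_{\rm bg}[m]|/(16n)$.

Since $|y_{\rm bg}[m]|\ge\Gamma^{-C}$, a sufficiently small $\gamma=\Gamma^{-C}$ now gives $|y_\varepsilon[m]|\ge\Gamma^{-C}$ for all $m$ and $\varepsilon$.

We check that the measurements do not depend on $\varepsilon$. The sequence $s_r*y_\varepsilon$ involves $\varepsilon$ only at the indices $Pj+L+l$ with $0\le l<2L$. There it equals

$$
a[j]\,\zeta^{L+l}s_r(1/\zeta)+\gamma\,(w\circ\varepsilon)[j]\,(f_r\beta)[l].
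$$

For $r=0$, the first term is zero. For $r=1$, the two terms are orthogonal in the plane, by (7). In both cases, changing the sign of the second term leaves the modulus unchanged.

Finally, $(1-\zeta T)*y_{\rm bg}$ is supported on the offsets $3L$ and $4L$. Its values there are $-\zeta^{3L}(1+\lambda\zeta^{-P})a[j]$ and $\zeta^{-L}a'[j+1]$. Consequently,

$$
(s_0*y_\varepsilon)[Pj+l]=e_l\cdot
\begin{cases}
(a+\Lambda B)[j], & 0\le l<L,\\
(w\circ\varepsilon)[j], & L\le l<3L,\\
a[j], & 3L\le l<4L,\\
a'[j+1], & 4L\le l<5L.
\end{cases}\tag{9}
$$

Each $e_l$ is a known constant that is zero or has modulus between $\Gamma^{-C}$ and $\Gamma^C$, and $e_L\ne0$.

In both cases, $h*y_\varepsilon$ is within $\Gamma^{C_0}$ of $\kappa\Lambda B_P$, where $C_0$ does not depend on $\Lambda$ and $\kappa=1$ in Case A. Thus Lemma 3.3 applies. We take $G$ to be a sufficiently large constant power of $\Gamma$.

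*Proof of (i).* Let $\varepsilon$ correspond to a satisfying assignment. Every subsequence used in the construction lies in $V$, so the nodes of $y_\varepsilon$ lie in $S$. The amplitude at $z\in S$ is

$$
\big(\kappa\Lambda B(z^{-P})/n+O(\Gamma^{C_0})\big)\big/h(1/z),
$$

whose modulus lies in $[1/G,G]$. The separation is at least $1/n\ge0.9/k$, so the signal is $G$-regular. Undoing the translation of Section 3.2 places its support in $\frac1{Ln}\mathbb Z$. The signs $\varepsilon$ can be read at offset $0$ in Case A, and at offset $L$ of (9) in Case B.

*Proof of (ii).* Let $\tilde{\mathbf x}$ solve (1), and keep the index origin of Lemma 3.3. By that lemma, $\omega^{-m}(s_0*\tilde y)[m]$ is within $\Gamma^C\sqrt\sigma$, on $[0,n)$, of a sequence with nodes in $S$. The $P$ subsequences of the latter lie in $V$.

Consider the one at offset $0$ in Case A, or offset $L$ in Case B. After division by a known constant, its magnitudes are within $\Gamma^C\sqrt\sigma$ of $|w+\Lambda B|$ or $|w|$, respectively. Lemma 3.1 gives a unimodular $u$ with $\|Mu\|\le\Gamma^C\sigma^{1/4}$. By Lemma 3.2, $\Phi$ is satisfiable.

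*Proof of (iii).* Write $\approx$ for equality up to $\Gamma^C\sigma^{1/12}$. Each subsequence of $s_0*y_\varepsilon$ is a multiple of a rigid sequence or of the sequence encoding $\Phi$. By rigidity and Lemmas 3.1 and 3.2(b), there are unimodular numbers $\phi_l$ such that

$$
(s_0*\tilde y)[Pj+l]\approx\phi_l\,\omega^{Pj}\,(s_0*y_\varepsilon)[Pj+l] \tag{10}
$$

throughout one period.

The supplied values are those of $s_0*y_\varepsilon$ in the blocks $j=0,1$. There are $2P=10L$ of them. They involve only $\varepsilon_0=\varepsilon_1=1$, so the reduction can compute them. Matching them forces $\phi_l\approx1$ for every non-zero subsequence, and $\omega^P\approx1$.

The set $S$ is invariant under $\mu_P$, so the nodes of $\tilde{\mathbf x}$ are $\approx$ those of $\mathbf x$. Also $s_0*\tilde y\approx s_0*y_\varepsilon$ on $[0,n)$. Inverting the nearly orthogonal Vandermonde matrix, and dividing by the values of $s_0$, gives the same conclusion for the amplitudes.

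For the unmasked version, take $P=1$ in Case A. Then (10) contains a single phase $\phi_0$ and a translation $\omega$, and no supplied values are needed. □

The background was used only to keep the spectrum away from zero. Without it, the number of masks is irrelevant.

**Theorem 3.2.** *Theorem 3.1 holds for any number of masks of bandwidth $L$, provided that the lower bound on $|y[m]|$ is deleted from the definition of regularity.*

*Proof.* Use (8) with $y_{\rm bg}=0$, $\beta=1$ and $\kappa=\gamma=1$. Each entry of $s_r*y_\varepsilon$ depends on $\varepsilon$ at most through an overall sign, so the measurements do not depend on $\varepsilon$. Equation (9) holds with $e_l=0$ for $l\ge 2L$. The proofs of (i)–(iii) are unchanged. □

## 4. CONSEQUENCES

The *regular reconstruction problem* is to solve (1) with $\sigma=1/G$, under the promise that $\mathbf Z$ comes from a $G$-regular signal with $k$ spikes. Let $K=K(k)\ge4k$ be any efficiently computable, polynomially bounded function.

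**Corollary 4.1.** *Unless P = NP, the following statements hold.*

*(a) For no fixed set of at most two band-limited masks can the regular reconstruction problem be solved in time $\mathrm{poly}(k,G)$. This includes the unmasked problem.*

*(b) Fix $\epsilon>0$. Suppose that for each $k$, at most two masks of bandwidth at most $k^{1-\epsilon}$ are generated in time $\mathrm{poly}(k)$. Then the problem cannot be solved in time $\mathrm{poly}(k,\log G)$.*

*Unless NP = RP, both statements remain true under the uniqueness and stability promise of Theorem 3.1(iii), with the values specified there supplied. If zeros in the spectrum are allowed, all these statements hold for any number of masks.*

*Proof.* Apply Theorem 3.1 to $\Phi$. Run the proposed algorithm with $2G$ in place of $G$, stop it at its time bound, and test numerically whether its output fits $\mathbf Z$. By (i) and (ii), this decides whether $\Phi$ is satisfiable. For fixed masks $G=k^{O(1)}$, which proves (a).

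For (b), first set $L=|\Phi|^{\lceil3/\epsilon\rceil}$. This determines $k=O(L|\Phi|^2)$, and $k^{1-\epsilon}\le L$ for all large $\Phi$. Then generate the masks for this $k$ and proceed as before.

The Valiant–Vazirani theorem [15] gives a randomized polynomial-time map on circuits that preserves unsatisfiability. With inverse-polynomial probability, it turns a satisfiable circuit into one with exactly one satisfying assignment. Composing it with our reduction proves the claim about uniqueness. The last claim follows in the same way from Theorem 3.2. □

For fixed masks, the gap in Theorem 3.1(ii) is inverse-polynomial, so it survives rounding $\mathbf Z$ to $O(\log k)$ bits per entry. In this sense the hardness is strong.

The matching upper bound is due to [1]. The masks $1$, $1+T$ and $1-iT$ reveal $|y[m]|^2$ and $y[m]\overline{y[m-1]}$. For a $G$-regular signal, these determine $y[0],\dots,y[K-1]$ up to a phase, with errors amplified by $\mathrm{poly}(K,G)$. For separation $\Delta$, the matrix pencil method recovers the signal from $2f+1$ consecutive coefficients, with polynomial error amplification, once $f>1/\Delta+1$ [16]. Here $1/\Delta\le k/0.9$, so $K\ge 4k$ suffices for large $k$.

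Therefore, unless P = NP, *three is the least number of fixed band-limited masks for which the regular reconstruction problem can be solved in polynomial time.*

## 5. CONCLUSIONS AND FUTURE DIRECTIONS

We showed that two features of the construction in [1] are computationally necessary for band-limited masks: the third mask and some restriction on zeros in the spectrum. Dropping either makes reconstruction NP-hard, even for well-separated spikes with known support. The same reduction proves that unmasked sparse Fourier phase retrieval is strongly NP-hard.

These are worst-case results. The hard signals lie on a lattice and have many repeated differences, so there is no conflict with the algorithms of [4, 5]. We have not proved hardness for constant relative error, for non-negative signals, or for random signals. It also remains open whether two masks of bandwidth comparable to $k$, or larger, can make the regular reconstruction problem tractable.
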